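# First-Order Properties of Overlapping Intervals: a Complete Local Language and Memory Polynomial in the Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Languages for complex event processing restrict what can be said about overlapping intervals in order to keep processing cheap. The logic *TPhL* of Pitsikalis, Lisitsa and Totzke, for instance, has no negation on such intervals and is strictly weaker than dyadic first-order logic (*DFO*). We determine what it takes to express and to process all of *DFO*, over discrete time and finitely many predicates without data arguments.

We show that two temporal constructs suffice for expressive completeness on all such streams: quantifying over the endpoints of the intervals in progress, and cutting an interval into the maximal runs of a condition. We then show that the truth of any fixed *DFO* sentence on the stream read so far can be maintained with memory and time per instant polynomial in the *overlap* $k$, the largest number of intervals that share an instant. The bounds do not depend on the length of the stream, and for quantifier rank $q$ the worst-case degree is $\Theta(2^q)$. Finally, we consider processors that must give each irrevocable verdict as early as possible. If $k$ is bounded in advance, this can be done in space polynomial in $k$, and is PSPACE-hard. If it is not, it is uncomputable. Both negative results hold for one *TPhL* formula with overlapping input intervals.

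## 1 Introduction

Many monitoring tasks concern activities that last for some time and overlap. In a port, several vessels wait for a berth at once, and we may ask whether one of them was overtaken by a later arrival that had no priority. A stream of such activities may run for months, while the number of activities in progress at any instant stays moderate. We call the maximum of this number the *overlap* of the stream. The cost of processing should depend mildly on the overlap, and not at all on the length of the stream.

Pitsikalis, Lisitsa and Totzke [17] study the logic *TPhL* and its processor Phenesthe+ for this purpose. For disjoint intervals they obtain exactly the power of *LTL*, and hence of first-order logic by Kamp's theorem [15]. For overlapping intervals their work leaves three matters unresolved. First, *TPhL* is strictly weaker than *DFO*, and negation is omitted for reasons of performance. Second, memory is controlled by a retaining threshold, which discards old information at the expense of correctness. Third, they define *proper* processors, which are correct, monotone and punctual, and state without a formal proof that Phenesthe+ is one.

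General results give little hope here. No finite set of first-order operators on instants and intervals captures *DFO* [18, 20]. For a fixed overlap $k$, the composition method gives a finite automaton for every sentence [8], but its bound on the memory is a tower of exponentials in $k$.

In this work we get past both obstacles with one observation. Say that an instant *sees* the endpoints of the intervals that contain it. First-order logic turns out to be local with respect to this directed relation, although the order relates all instants to each other. Throughout, time is discrete and predicates are propositional, as in the expressiveness study of [17]. Our contributions are the following.

- We define a language *TPhL*\* whose quantifiers range only over what an already named instant sees. We prove that it has exactly the power of *DFO*, with no bound on the overlap (Theorem 1).
- We evaluate every fixed *DFO* formula on the growing stream with time per instant and working memory polynomial in the overlap. No threshold is needed. Formulae with free variables also write a log, which is read only to list answers (Theorem 2).
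- We show that the degree $O(2^q)$ of this polynomial is optimal up to a constant factor, and that the lower bound needs no negation (Theorem 4).
- We show that punctual verdicts can be computed in polynomial space under a declared bound on the overlap (Theorem 3). For a fixed *TPhL* formula with dynamic input predicates, they are PSPACE-hard under such a bound and uncomputable without one (Theorem 5).

Section 2 defines the language and Section 3 gives examples. Section 4 proves expressive completeness. Section 5 constructs the processors, and Section 6 proves the lower bounds. Section 7 discusses related work and limitations.

## 2 The Language *TPhL*\*

**Models.** Fix finitely many event predicates $E$ and interval predicates $P$. The latter cover both the states and the dynamic phenomena of [17]. A model $\mathcal M$ has time domain $T=\mathbb N$ or $T=\{0,\dots,t\}$. It assigns a set of instants to each $E$ and a set of intervals to each $P$.

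An interval is either *closed*, $[s,e]$ with $s<e$, or *ongoing*, $[s,\infty)$. A closed interval contains both of its endpoints. An ongoing interval contains all instants from $s$ on, and $s$ is its only endpoint. The *overlap* of $\mathcal M$ is the supremum, over instants $z$, of the number of pairs $(P,I)$ such that $P$ holds on $I$ and $z\in I$.

*DFO* is first-order logic over instants with the atoms $x<y$, $x=y$, $E(x)$, $P(x,y)$ and $P(x,\infty)$. The last of these is a unary atom. Every *TPhL* formula translates into *DFO* [17].

**Syntax.** The *phenomena* $D$ and the *conditions* $\theta$ of *TPhL*\* are defined together:

$$
\begin{aligned}
D &::= P \mid \mathsf{unit} \mid \mathsf{all} \mid \mathsf{runs}(D,\theta(s,z))\\
\theta &::= E(x)\mid x<y\mid x=y\mid D(x,y)\mid D(x,\infty)\mid \neg\theta\mid\theta\wedge\theta\mid \exists y\in D@x.\,\theta
\end{aligned}
$$

In the quantifier, $x$ and $y$ are different variables. The condition inside $\mathsf{runs}$ has no free variables other than $s$ and $z$, and $\mathsf{runs}$ binds both.

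**Semantics.** Every phenomenon denotes a set of intervals. Atoms and Boolean connectives have their usual meaning, and the other constructs are interpreted as follows.

- $\mathsf{unit}$ holds on all intervals $[t,t+1]$, and $\mathsf{all}$ holds on $[0,\infty)$.
- $D@x$ is the set of endpoints of the $D$-intervals that contain $x$.
- Let $I$ be a $D$-interval with start $s$, and let $Z$ be a maximal nonempty set of consecutive instants $z\in I$ satisfying $\theta(s,z)$. Then $\mathsf{runs}(D,\theta)$ holds on $[\min Z,\max Z+1]$, or on $[\min Z,\infty)$ if no instant follows $Z$. It holds on no other intervals.

Thus $\mathsf{runs}$ is the range formula $\phi\rightarrowtail\neg\phi$ of [17], applied separately inside each $D$-interval. The intervals obtained from one $I$ are disjoint and extend at most one instant beyond $I$. Hence $\mathsf{runs}$ at most doubles the overlap, and a fixed phenomenon has overlap $O(k)$ on models of overlap $k\geq1$. In particular, the complement of a set of intervals is never constructed.

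## 3 Examples of maritime properties expressed in *TPhL*\*

In both examples the intervals of different vessels are pooled, so they may overlap.

**Unescorted transit.** The following condition says that the transit $[s,e]$ is not covered by any single escort period:

$$
\mathit{transit}(s,e)\wedge\neg\exists u\in \mathit{escort}@s.\,\exists v\in \mathit{escort}@s.\,\bigl(\mathit{escort}(u,v)\wedge u\le s\wedge e\le v\bigr).
$$

A covering escort would be in progress at $s$, so no derived phenomenon is needed.

**Queue jumping.** A waiting period $[s,e]$ is overtaken if it strictly contains another waiting period that has no priority. Put

$$
\theta(s,z)=\exists u\in \mathit{waiting}@z.\,\bigl(s<u\wedge \mathit{waiting}(u,z)\wedge\neg \mathit{priority}(u,z)\bigr).
$$

We need some $z<e$ with $\theta(s,z)$, but such an instant may be seen from neither $s$ nor $e$. The phenomenon $\mathit{fair}=\mathsf{runs}(\mathit{waiting},\neg\theta)$ links $s$ to the first such instant in $[s,e]$. The property is therefore

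$$
\mathit{waiting}(s,e)\wedge\exists z\in \mathit{fair}@s.\,(z<e\wedge\theta(s,z)).
$$

We show next that every quantifier can be treated in this way, however many variables its scope mentions.

## 4 Expressiveness

### 4.1 Preliminaries

We write $\equiv_q$ for agreement on all first-order formulae of quantifier rank at most $q$. We use its characterisation by the $q$-round Ehrenfeucht–Fraïssé game. For a finite relational signature and a fixed number of free variables, $\equiv_q$ has finitely many classes. They are defined by a computable list of formulae, the *Hintikka formulae* [16]. We write $\mathcal M[B]$ for the relational substructure induced on $B$.

Fix a model and a finite set of phenomena. In this subsection, "interval" means an interval of one of them. For $S\subseteq T$, put $N_0(S)=S$ and

$$
N_{i+1}(S)=N_i(S)\cup\{\text{endpoints of intervals that meet }N_i(S)\}.
$$

We use the same notation for single instants and for tuples. A *gap* of a set is a maximal nonempty set of consecutive instants disjoint from it.

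In the next two lemmas, $G_0\supseteq G_1\supseteq\dots\supseteq G_n$ and each $G_i$ is a gap of $N_i(S)$.

**Lemma 1.** *Let $i<n$, and let $J$ be an interval that meets $G_{i+1}$. Either $J\subseteq G_i$, or $J$ contains $G_{i+1}$ and has no endpoint in it.*

*Proof.* If $J\not\subseteq G_i$, then $J$ contains an instant of $N_i(S)$. Its endpoints are then in $N_{i+1}(S)$, hence outside $G_{i+1}$. Since $J$ meets $G_{i+1}$, it contains it. ∎

**Lemma 2.** *Suppose that the instant $w$ lies in every interval that contains $G_n$. Then, for all $y\in G_n$ and $i\le n$,*

$$N_i(y)\subseteq G_{n-i}\cup N_i(w).$$

*Proof.* We use induction on $i$. The case $i=0$ is immediate. Let $i<n$, and let $J$ be an interval containing some $u\in N_i(y)$. If $u\in N_i(w)$, the endpoints of $J$ are in $N_{i+1}(w)$. Otherwise $u\in G_{n-i}$. By Lemma 1, either $J\subseteq G_{n-i-1}$ or $J\supseteq G_n$. In the second case $w\in J$, so the endpoints of $J$ are in $N_1(w)$. ∎

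By Lemma 1, an interval with an endpoint in $G_{i+1}$ stays inside $G_i$. The next lemma shows that $2^q$ such layers shield the innermost one from $q$ quantifiers.

**Lemma 3.** *Let $L=2^q$, and let $K_0\supseteq\dots\supseteq K_L$ be sets of consecutive instants. Let $B,B'\subseteq T$, $y\in B\cap K_L$ and $y'\in B'\cap K_L$. Suppose that:*

1. *$B\setminus K_L=B'\setminus K_L$;*
2. *if a closed interval has both endpoints in $B$, or both in $B'$, and one of them is in $K_{j+1}$, then the other is in $K_j$;*
3. *$(\mathcal M[B\cap K_0],y)\equiv_q(\mathcal M[B'\cap K_0],y')$, with $K_1,\dots,K_L$ added as unary predicates.*

*Then $(\mathcal M[B],\bar a,y)\equiv_q(\mathcal M[B'],\bar a,y')$ for every tuple $\bar a$ from $B\setminus K_0$.*

*Proof.* Call the game of hypothesis 3 the inner game. With $n$ rounds left, Duplicator maintains an index $i$ with $i+2^n\le L$ such that every pebbled pair is of one of two kinds:

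- an *outer* pair $(u,u)$ with $u\notin K_i$;
- an *inner* pair, with both members in $K_{i+2^n}$.

She also ensures that the inner pairs form a position from which she wins $n$ more rounds of the inner game. This holds initially with $i=0$ and $n=q$.

Suppose Spoiler picks $u$, and put $i'=i+2^{n-1}$. If $u\in K_{i'}$, Duplicator answers as in the inner game. Her answer is also in $K_{i'}$, and she keeps $i$. If $u\notin K_{i'}$, she answers with $u$ itself, which is possible by hypothesis 1, and replaces $i$ by $i'$. In both cases the invariant holds for $n-1$.

At the end, atoms are preserved among outer pairs and among inner pairs. Consider an outer pair $(u,u)$ and an inner pair $(v,v')$. Then $u\notin K_i$ and $v,v'\in K_{i+1}$. By hypothesis 2, no interval links $u$ to $v$ or to $v'$. Since $K_i$ consists of consecutive instants, $u$ is smaller than both or larger than both. Hence Duplicator wins. ∎

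### 4.2 *TPhL*\* and *DFO*

Let $\psi(\bar x,y)$ be a condition, with $\bar x$ nonempty. Let $\mathcal D$ consist of $\mathsf{unit}$, $\mathsf{all}$ and the phenomena occurring in $\psi$. We regard the members of $\mathcal D$ as the interval predicates of the model, and take $N_i$ with respect to them. Let $r\ge1$ bound the nesting of quantifiers in $\psi$, not counting those inside phenomena. We use two facts.

**(F1)** The quantifier $\exists u\in N_i(x)$ can be expressed in conditions, by a disjunction over sequences of at most $i$ members of $\mathcal D$.

**(F2)** Writing out its guards turns $\psi$ into a first-order formula over $\mathcal D$ of rank at most $q=r+1$. Its value at $(\bar a,y)$ is the same in $\mathcal M$ and in $\mathcal M[B]$ whenever $B\supseteq N_r(\bar a)\cup N_r(y)$. Indeed, guards $D@x$ are evaluated only at instants $x\in N_{r-1}(\bar a)\cup N_{r-1}(y)$, and all intervals containing such instants have their endpoints in $B$.

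The main step says that, inside a gap, the dependence of $\psi$ on the whole tuple $\bar a$ can be replaced by dependence on the start of a single interval.

**Lemma 4.** *From $\psi$ one can compute a number $\rho$ and a finite set $\Theta$ of conditions $\theta(s,z)$ with the following property. For every model, every tuple $\bar a$ and every gap $G$ of $N_\rho(\bar a)$, there is a $\mathcal D$-interval $I\supseteq G$, with start $s$, such that:*

1. *every $y\in G$ satisfies $\theta(s,y)$ for some $\theta\in\Theta$;*
2. *if $y,y'\in G$ satisfy $\theta(s,y)$ and $\theta(s,y')$ for the same $\theta\in\Theta$, then $\psi(\bar a,y)\leftrightarrow\psi(\bar a,y')$.*

*Proof.* Put $L=2^q$, $\rho=4r+L+3$ and $X=N_r(\bar a)$. Then $G$ is a gap of $N_{3r+L+3}(X)$. Let $G_i$ be the gap of $N_i(X)$ containing $G$.

*Choice of the interval.* Among the intervals containing $G_{r+1}$, choose one, $I$, with the latest start $s$. It exists because $\mathsf{all}\in\mathcal D$. Every interval containing $G_{r+1}$ starts no later than $s$ and contains $\min G_{r+1}\ge s$, so it contains $s$. Lemma 2 with $w=s$ gives

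$$N_r(y)\subseteq G_1\cup N_r(s)\qquad\text{for all }y\in G.\tag{1}$$

*Layers defined from $s$.* We have $0\in X$, because $r\ge1$ and $\mathsf{all}\in\mathcal D$. Hence $\min G_{r+1}$ has a predecessor, which lies in $N_{r+1}(X)$. One step along $\mathsf{unit}$ and one along $I$ give $s\in N_{r+3}(X)$. Therefore $G$ is disjoint from $N_{2r+L}(s)$.

For $j\le 2r+L$, let $H_j$ be the gap of $N_j(s)$ containing $G$. Lemma 2, applied to these gaps with $w=y'$, gives

$$N_r(y)\subseteq H_{r+L}\cup N_r(y')\qquad\text{for all }y,y'\in G.\tag{2}$$

For $j\le L$, put $K_j=G_1\cap H_{r+j}$. These are nested sets of consecutive instants that contain $G$ and are disjoint from $X$. Since $H_{r+j}$ is disjoint from $N_r(s)$, inclusion (1) gives

$$N_r(y)\cap K_j=N_r(y)\cap H_{r+j}\qquad\text{for all }y\in G.\tag{3}$$

*The hypotheses of Lemma 3.* For $y\in G$, let $B_y=X\cup N_r(y)$. By (3), we have $B_y\setminus K_L=X\cup(N_r(y)\setminus H_{r+L})$. By (2), this set is the same for all $y\in G$. This is hypothesis 1.

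Next, let $u,v\in B_y$ be the endpoints of an interval, with $u\in K_{j+1}$. Since $u\in G_1$, Lemma 1 gives $v\in G_0$. So $v\notin X$, and hence $v\in N_r(y)$. Since $u\in H_{r+j+1}$, Lemma 1 also gives $v\in H_{r+j}$. Thus $v\in K_j$ by (3). This is hypothesis 2.

By (3), the structure in hypothesis 3 is

$$\mathcal C(s,y)=\bigl(\mathcal M[N_r(y)\cap H_r],\,H_{r+1},\dots,H_{r+L},\,y\bigr).$$

An instant $u$ is in $H_j$ exactly when no instant of $N_j(s)$ lies between $u$ and $y$, inclusive. By (F1), this is a condition in $s,y,u$, and it does not mention $\bar a$.

*The conditions.* Take each Hintikka formula of rank $q$ for the signature of $\mathcal C(s,y)$. Relativise its quantifiers to $N_r(y)\cap H_r$, and substitute the definitions of the $H_j$. Let $\Theta$ be the resulting set of conditions. Property 1 is immediate. If $y,y'\in G$ satisfy the same member of $\Theta$, then $\mathcal C(s,y)\equiv_q\mathcal C(s,y')$. Lemma 3 gives $(\mathcal M[B_y],\bar a,y)\equiv_q(\mathcal M[B_{y'}],\bar a,y')$, and (F2) gives property 2. ∎

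**Theorem 1.** *For every DFO formula $\phi(\bar x)$, with $\bar x$ nonempty, one can compute a TPhL\* condition that is equivalent to it on all models, finite or infinite and of any overlap. Conversely, every condition is equivalent to a DFO formula.*

A sentence is treated as a formula with one unused free variable.

*Proof.* The converse holds because the semantics in Section 2 is first-order. For the main direction we use induction on $\phi$. It suffices to express $\exists y\,\psi(\bar x,y)$ when $\psi$ is a condition. Take $\rho$ and $\Theta$ from Lemma 4, and put

$$\mathcal D'=\mathcal D\cup\{\mathsf{runs}(D,\neg\theta):D\in\mathcal D,\ \theta\in\Theta\}.$$

Write $N'_i$ for the neighbourhoods with respect to $\mathcal D'$. We claim that the least $y$ satisfying $\psi(\bar a,y)$, if there is one, lies in $N'_{\rho+2}(\bar a)$.

This is clear if $y\in N_\rho(\bar a)$. Otherwise $y$ lies in a gap $G$ of that set. Let $g=\min G$. Since $0\in N_\rho(\bar a)$, one step along $\mathsf{unit}$ gives $g\in N_{\rho+1}(\bar a)$. We may therefore assume $g<y$.

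Take $I$ and $s$ from Lemma 4, where $I$ is a $D$-interval, and choose $\theta\in\Theta$ with $\theta(s,y)$. Every $z$ with $g\le z<y$ fails $\psi(\bar a,z)$, so it fails $\theta(s,z)$ by property 2. All these instants lie in $I$. Hence the maximal run of $\neg\theta(s,\cdot)$ in $I$ that contains $g$ has $y-1$ as its last instant. It gives an interval of $\mathsf{runs}(D,\neg\theta)$ that contains $g$ and ends at $y$. This proves the claim.

Consequently $\exists y\,\psi$ is equivalent to $\bigvee_{x\in\bar x}\exists y\in N'_{\rho+2}(x).\,\psi$, which is a condition by (F1). ∎

The variables of *TPhL*\* cannot be traded for finitely many operators. A finite set of first-order operators on instants and intervals translates into first-order logic with a bounded number of variables. By Rossman's theorem [18], no bounded number of variables suffices on finite ordered graphs. In particular, adding negation to *TPhL* would not make it complete.

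## 5 Stream processing

**Streams.** A stream is a model read one instant at a time. Its prefix $\mathcal M_t$ has domain $\{0,\dots,t\}$ and keeps the events and closed intervals within that domain. Every other interval with start $s\le t$ is replaced by $[s,\infty)$. Taking a prefix does not increase the overlap.

An instant is *live* in $\mathcal M_t$ if it starts an ongoing interval. Let $\bar b_t$ list the live instants in increasing order. If the overlap is at most $k$, there are at most $k$ of them.

The input at instant $t+1$ lists the events at $t+1$, the intervals ending at $t+1$, and the ongoing intervals of $\mathcal M_{t+1}$. An earlier start is named by its position in $\bar b_t$. Which inputs are possible depends only on the ongoing intervals of $\mathcal M_t$. A *continuation* of $\mathcal M_t$ is a finite model with prefix $\mathcal M_t$, possibly $\mathcal M_t$ itself.

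**Proper processors.** A processor for $\phi(\bar x)$ gives each tuple of instants read so far a verdict $\top$, $\bot$ or $?$. Following [17], it is *proper* if it has three properties:

- *correctness*: a verdict $\top$ or $\bot$ agrees with $\mathcal M_t$;
- *monotonicity*: such a verdict is never revised;
- *punctuality*: such a verdict is given as soon as the truth value is the same in all later prefixes.

A processor cannot see the future, so we read "all later prefixes" as "all continuations". The verdicts are then forced. They are $\top$ if the formula holds in all continuations, $\bot$ if it holds in none, and $?$ otherwise. A processor is *$k$-proper* if it gives these verdicts when streams and continuations are restricted to overlap at most $k$.

**Summaries.** The *type tree* $\mathrm{tp}_0(\mathcal M,\bar c)$ is a single node, labelled by the atoms true of $\bar c$. The tree $\mathrm{tp}_{j+1}(\mathcal M,\bar c)$ has the same root label, and its children are the distinct trees $\mathrm{tp}_j(\mathcal M,\bar cu)$ for $u\in T$. Two tuples have the same $\mathrm{tp}_j$ exactly when they are $\equiv_j$-equivalent. A formula of rank at most $j$ can be evaluated by recursion on this tree.

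In general structures, the size of a type tree can be a tower of exponentials in the length of $\bar c$. Here it is polynomial. From now on $k\ge2$. Constant factors may depend on the formula and the signature, while constants in exponents are absolute.

**Lemma 5.** *Let $\mathcal M$ have overlap at most $k$, and let $\bar c$ have length $O(k)$. For fixed $q$, the tree $\mathrm{tp}_q(\mathcal M,\bar c)$ can be written with $O(k^{2^q+q+1})$ bits.*

*Proof.* We first count the trees $\mathrm{tp}_j(\mathcal M,\bar cu)$ for $u\in T$. Put $L=2^j$, and take neighbourhoods with respect to the input predicates. Each instant sees at most $2k$ endpoints, so

$$|N_L(\bar c)|\le|\bar c|\,(2k+1)^L=O(k^{L+1}).$$

The number of gaps of $N_L(\bar c)$ is at most one more than its size.

Fix such a gap $K_L$, and let $K_i$ be the gap of $N_i(\bar c)$ containing it. We apply Lemma 3 with $B=B'=T$. Hypothesis 1 is trivial, and hypothesis 2 follows from Lemma 1. So, for $u\in K_L$, the tree $\mathrm{tp}_j(\mathcal M,\bar cu)$ is determined by the $\equiv_j$-class of

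$$(\mathcal M[K_0],K_1,\dots,K_L,u).$$

The signature of this structure depends on neither $k$ nor $\bar c$. Each gap therefore contributes a constant number of trees, and there are $O(k^{2^j+1})$ trees in all.

The same count applies at every node of $\mathrm{tp}_q(\mathcal M,\bar c)$. Multiplying over $j=0,\dots,q-1$ gives $O(k^{2^q+q-1})$ nodes. Each label takes $O(k^2)$ bits. ∎

We use a random access machine in which a timestamp or a pointer fits in one word.

**Theorem 2.** *Let $\phi(\bar x)$ be a fixed DFO formula, and let $q$ be its quantifier rank plus its number of free variables. There is an algorithm that reads a stream, without being given a bound on its overlap, and has the following properties after each instant $t$. Here $k$ bounds the overlap of $\mathcal M_t$, and $\kappa=O(k^{O(2^q)})$.*

1. *The tuples over $\{0,\dots,t\}$ are partitioned into at most $\kappa$ classes. Each class has a summary of $O(k^{2^q+q+1})$ bits and is labelled with the common truth value of $\phi$ at its tuples in $\mathcal M_t$.*
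2. *The summary of a tuple and the next input determine its next summary.*
3. *Processing an instant takes time $O(\kappa)$, and any class can be listed with constant delay.*
4. *The working memory consists of $O(\kappa)$ summaries, a clock, and $O(\kappa)$ pointers into a log. The log grows by $O(\kappa)$ cells per instant and is read only to list tuples.*

*For a sentence, the algorithm stores a single summary and needs no clock, pointers or log.*

*Proof.* Let $\phi$ have $m$ free variables. We treat all partial assignments $\bar a$ of these variables. The summary of $\bar a$ consists of its domain and the tree $\mathrm{tp}_{q-m}(\mathcal M_t,\bar b_t\bar a)$. A class consists of the assignments with the same summary. Each of these trees is a truncation of a subtree of $\mathrm{tp}_q(\mathcal M_t,\bar b_t)$. So Lemma 5 bounds both their size and their number. For a total assignment, $\phi$ is evaluated on the tree.

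*Updating a summary.* Let $\tau=\mathrm{tp}_j(\mathcal M_t,\bar c)$, where $\bar c$ includes $\bar b_t$. We compute the tree $\tau^+$ of the same depth for $\bar c$ in $\mathcal M_{t+1}$, with $t+1$ as an additional named instant.

The root label of $\tau^+$ is determined by that of $\tau$ and the input. Indeed, the new instant is larger than all others and is linked only to instants of $\bar b_t$. The only old atoms that can change are atoms $P(b,\infty)$ with $b$ in $\bar b_t$.

If $j>0$, the children for $u\le t$ are the trees $\sigma^+$, where $\sigma$ is a child of $\tau$. For the child $u=t+1$, truncate $\tau$ to depth $j-1$, apply the construction, and name $t+1$ a second time. By induction, the result has at most $2^j$ times as many nodes as $\tau$.

Every partial assignment over $\{0,\dots,t+1\}$ arises uniquely from one over $\{0,\dots,t\}$ by sending a set $Y$ of unassigned variables to $t+1$. Its tree is obtained from $\tau^+$ by selecting the required named instants and deleting duplicate children from the bottom up. We do this for every class and every $Y$, and group equal results by sorting. The time is bounded by a polynomial of absolute degree in the total size of the summaries. The computation starts from the empty structure.

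*Listing tuples.* We use the list technique of [11]. Each class with nonempty domain has a linked list of cells in the log. A cell contains an instant $t'$, a nonempty set $Y$ of variables, and a reference to a class at time $t'-1$. It represents the assignments of that class extended by $Y\mapsto t'$. A reference records the first and last cell that the list had at that time. The empty assignment has a special reference.

The list of a new class is the concatenation of the old lists that lead to it with $Y=\varnothing$, followed by one new cell for each old class and nonempty $Y$ that lead to it. Each old list is used in exactly one concatenation. A concatenation only fills the empty successor field of a last cell, so earlier references remain valid. Every assignment is represented once, no list is empty, and references are nested at most $m$ deep. A traversal therefore has constant delay. ∎

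Call $\phi$ *stable* if its value at a tuple of $\mathcal M_t$ is always the same in all continuations. For example, $\phi$ is stable if it has no atom $P(x,\infty)$ and all its quantifiers are bounded above by a free variable.

**Theorem 3.** *Let $\phi$ be a fixed DFO formula.*

1. *The proper verdict for a tuple is a function of its summary.*
2. *If $\phi$ is stable, the algorithm of Theorem 2 is a proper processor.*
3. *If $k$ is given, there is a $k$-proper processor whose working space, apart from the clock, pointers and log, is polynomial in $k$.*

*Proof.* A summary determines the possible next inputs. By Theorem 2, it also determines the truth value after any sequence of inputs. This proves part 1. Part 2 follows from the definition of stability.

For part 3 we must also track the overlap. Cut $\{0,\dots,t\}$ just before each live instant. For each of the at most $k+1$ pieces, store the largest number of closed intervals, counted with their predicates, that share an instant of the piece. An interval that is ongoing, or is closed later, covers each piece entirely or not at all. Hence these counters can be updated from the input, taking maxima when pieces merge. Together with the ongoing intervals, they determine the overlap.

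Consider the graph whose vertices are summaries with counters, and whose edges are inputs that keep the overlap at most $k$. Its reachable vertices have polynomial size, and its edges can be checked in polynomial space. The verdict depends only on whether a vertex satisfying $\phi$, and one violating it, are reachable from the current vertex. By Savitch's theorem, both questions are decidable in polynomial space. ∎

## 6 Lower bounds

We recall the relations of *TPhL* that we need [17]. Events count as intervals $[t,t]$. On an interval $[s,e]$:

- $\phi\ \mathsf{meets}\ \psi$ holds if $\phi$ holds on some $[s,u]$ and $\psi$ on $[u,e]$;
- $\phi\ \mathsf{equals}\ \psi$ holds if both hold on $[s,e]$;
- $\phi\ \mathsf{starts}\ \psi$ holds if $\psi$ holds on $[s,e]$ and $\phi$ on some $[s,u]$ with $u<e$;
- $\phi\ \mathsf{finishes}\ \psi$ holds if $\psi$ holds on $[s,e]$ and $\phi$ on some $[u,e]$ with $u>s$;
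- $\phi\ \mathsf{contains}\ \psi$ holds if $\phi$ holds on $[s,e]$ and $\psi$ on some $[u,v]$ with $s<u$ and $v<e$;
- $\phi\ \mathsf{before}\ \psi$ holds if, for some $u<v$, $\phi$ holds on $[s,u]$ and $\psi$ on $[v,e]$, and strictly between $u$ and $v$ no $\phi$-interval ends and no $\psi$-interval starts.

### 6.1 Memory

**Theorem 4.** *For every $q\ge4$ there is a DFO sentence of quantifier rank $q$, over a signature depending on $q$, with the following property. Any deterministic processor that reports its truth in $\mathcal M_t$, or is proper for it, needs $\Omega(k^{2^{q-4}})$ bits on streams of overlap at most $k$. The sentence says that a TPhL formula built from $\mathsf{meets}$ and $\mathsf{equals}$ holds on some closed interval.*

*Proof.* Let $c=2^{q-3}$, and let $P^c$ be $P\ \mathsf{meets}\cdots\mathsf{meets}\ P$ with $c$ copies of $P$. The *TPhL* formula is

$$(P^c\ \mathsf{meets}\ Q_1)\ \mathsf{equals}\ \cdots\ \mathsf{equals}\ (P^c\ \mathsf{meets}\ Q_c).$$

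The sentence is $\exists x\exists y\bigwedge_j\exists z\,(P^c(x,z)\wedge Q_j(z,y))$. Repeated halving defines $P^c$ with rank $q-3$, so the sentence has rank $q$.

Take the complete $n$-ary tree of depth $c$. Its leaves are the tuples in $[n]^c$, where $[n]=\{1,\dots,n\}$. List its nodes in post-order. Give each leaf $v$ one instant $x_v$. Give each internal node $v$ consecutive instants $(v,j,i)$ for $j\in[c]$ and $i\in[n]$. Write $v'$ for the parent of $v$. For $F\subseteq[n]^c$, define a prefix as follows:

- $P$ holds on $[x_v,(v',j,v_j)]$ for every $v\in F$ and every $j$;
- $P$ holds on $[(v,j,i),(v',j,i)]$ for every internal node $v$ other than the root, and all $j,i$;
- $Q_j$ is ongoing from $(\mathrm{root},j,i)$ for all $j,i$.

An interval from $v$ to $v'$ contains only instants of the subtree of $v'$. An instant lies in the subtrees of at most $c$ internal nodes. Each has $n$ children, and each child starts at most $cn$ intervals. Including the $Q_j$, the overlap is at most $2c^2n^2$.

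For $u\in[n]^c$, consider the input that closes exactly the $Q_j$-interval from $(\mathrm{root},j,u_j)$, for each $j$. A chain of $c$ intervals of $P$ ending at the root must start at a leaf. So this input makes the sentence true exactly when $u\in F$. Once true, the sentence stays true, so a proper processor also gives $\top$ exactly in this case.

The $2^{n^c}$ prefixes must therefore lead to different memory states. Take $n=\lfloor\sqrt{k/2}/c\rfloor$. ∎

The small number of live instants does not by itself explain Theorem 2. If we bound only that number, the tower of exponentials is unavoidable. The argument iterates the test for equal snapshots used in [1].

**Proposition 1.** *For every $h\geq1$ there is a DFO sentence whose truth requires $h$-fold exponentially many bits in $p$ to maintain deterministically, on streams that never have more than $p+h$ live instants.*

*Proof.* Let $\mathcal S_0=[p]$, and let $\mathcal S_{j+1}$ be the power set of $\mathcal S_j$. The stream begins with instants $b_1,\dots,b_p$, which stay live. Write $i\in\mathcal S_0$ as an instant $x$ with $P(b_i,x)$. Write a member of $\mathcal S_{j+1}$ as a list of its elements, strictly inside an interval of a predicate $Q_{j+1}$.

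By induction on $j$, equality of the objects written at level $j$ is definable in *DFO*. Take the sentence saying that two different closed $Q_h$-intervals denote the same set. After the members of $F\subseteq\mathcal S_h$ have been written once each, writing $u$ makes the sentence true exactly when $u\in F$. Thus $2^{|\mathcal S_h|}$ states are needed. ∎

### 6.2 Punctuality

**Theorem 5.** *There is a TPhL formula $\chi$, over event predicates and two dynamic input predicates, such that:*

1. *no computable processor for $\chi$ is proper;*
2. *computing its $k$-proper verdicts, given a prefix and $k$ in unary, is PSPACE-hard.*

*Proof.* **Tilings.** We use a finite set of tiles with relations $\mathrm{Hor}$ and $\mathrm{Ver}$, some final tiles, and an initial tile $\iota$ that has no $\mathrm{Hor}$-predecessor. Each tile has a parity, which $\mathrm{Hor}$ flips and $\mathrm{Ver}$ preserves.

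An instance is a word $w$ beginning with $\iota$. A *solution of width $n$* is a word $t_0\dots t_\ell$, with $1\le n<\ell$, that extends $w$, contains a final tile, and satisfies

$$(t_i,t_{i+1})\in\mathrm{Hor}\ \text{ for }i<\ell,\qquad (t_i,t_{i+n})\in\mathrm{Ver}\ \text{ for }i+n<\ell.$$

Take the standard tiling simulation of a universal Turing machine [10] and write its rows one after another, each beginning with a border tile. The first row uses its own tiles and consists of $w$ padded with blanks. The only tile allowed above $\iota$ is a special border, which occurs exactly where the first row ends. This forces $n$ to be the row length. A final tile may only follow a tile that receives an accepting state from the row below, and we let the machine run for at least two steps.

This gives a fixed tile system and a computable family of instances for which solvability is undecidable, and solvability with width less than a given unary number is PSPACE-hard. Every solution has $|w|\le n$ and $2n<\ell$.

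**The formula.** We use dynamic predicates $R,W$ and events $\mathit{origin},\mathit{go},\mathit{sep}$. Tiles are Boolean combinations of further events, chosen so that each instant carries exactly one tile. The event $\mathit{fin}$ says that the tile is final, and $\pi_c$ says that it has parity $c$. Put

$$
\begin{aligned}
U&=\mathit{true}\ \mathsf{before}\ \mathit{true},\\
\mathit{Block}&=\mathit{sep}\ \mathsf{before}\ \mathit{sep},\\
\mathit{Pair}&=(R\ \mathsf{meets}\ U)\ \mathsf{equals}\ (U\ \mathsf{meets}\ R).
\end{aligned}
$$

Then $U$ holds on the unit intervals, and $\mathit{Block}$ holds between consecutive separators. The formula $\mathit{Pair}$ holds on $[x,y]$ exactly when $R$ holds on both $[x,y-1]$ and $[x+1,y]$. The *faults* $\beta_1,\dots,\beta_d$ are the following formulae:

- (a) $\gamma\ \mathsf{starts}\ (\delta\ \mathsf{finishes}\ U)$, for tiles with $(\gamma,\delta)\notin\mathrm{Hor}$;
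- (b) $\gamma\ \mathsf{starts}\ (\delta\ \mathsf{finishes}\ R)$, for tiles with $(\gamma,\delta)\notin\mathrm{Ver}$;
- (c) $R\ \mathsf{finishes}\ R$;
- (d) $\pi_{1-c}\ \mathsf{starts}\ (\mathit{Pair}\ \mathsf{before}\ \pi_c)$, for $c\in\{0,1\}$.

Finally, put

$$
\begin{aligned}
\mathit{First}&=(\mathit{Block}\ \mathsf{contains}\ \mathit{fin})\ \mathsf{contains}\ (\iota\ \mathsf{starts}\ \mathit{Pair}),\\
C_j&=\mathit{go}\ \mathsf{before}\ (\mathit{Block}\ \mathsf{contains}\ \beta_j),\\
\Psi&=(U\ \mathsf{meets}\ \mathit{First})\ \mathsf{starts}\ (C_1\ \mathsf{equals}\cdots\mathsf{equals}\ C_d),\\
\chi&=\mathit{origin}\ \mathsf{before}\ (W\ \mathsf{meets}\ \Psi).
\end{aligned}
$$

**From a solution to $\Psi$.** The *certificate* of a solution consists of a $\mathit{go}$ instant followed immediately by two adjacent blocks. The interior of the first block carries $t_0\dots t_\ell$, with $R$ on $[i,i+n]$ for $i+n<\ell$. The interior of the second contains one occurrence of each fault, one after another, with overlap at most two. For (d), use six instants $0,\dots,5$ of alternating parity, with $R$ on $[0,2]$ and $[1,3]$.

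The first block satisfies $\mathit{First}$ and contains no fault (a), (b) or (c). In it, $\mathit{Pair}$ holds exactly on the intervals $[i,y]$ with $y=i+n+1<\ell$, and $t_i,t_y$ have opposite parities. A fault (d) starting at $i$ would end at some instant between $y+2$ and $\ell$. But then a $\mathit{Pair}$-interval ends at $y+1$, which $\mathsf{before}$ forbids.

So the first block has no fault, and $\Psi$ holds on the whole certificate. This remains so in any model in which no other $R$-interval meets the certificate. The certificate has overlap $n+1$.

**The prefix.** Given $w$, build a prefix as follows.

- The event $\mathit{origin}$ holds at $0$.
- The certificate of one fixed solvable instance occupies $[3,e]$.
- The event $\mathit{go}$ holds at $a=e+1$, and $\mathit{sep}$ holds at $a+1$.
- The remaining $|w|$ instants carry $w$, and each starts an ongoing $R$-interval.
- $W$ holds on $[1,a]$ and on $[2,3]$.

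There are no other intervals, and no other occurrences of $\mathit{origin}$, $\mathit{go}$ or $\mathit{sep}$. In every continuation, $W\ \mathsf{meets}\ \Psi$ holds on $[2,e]$. It holds on an interval starting at $1$ exactly when $\Psi$ holds on one starting at $a$, and such an interval ends after $e$. Hence

$$\chi\text{ holds on }[0,e]\iff\text{no }\Psi\text{-interval starts at }a.\tag{4}$$

If $w$ has a solution, the inequalities $|w|\le n$ and $2n<\ell$ allow us to complete its certificate from $a$. This makes $\chi$ false on $[0,e]$.

**From $\Psi$ to a solution.** Suppose that $\Psi$ holds on $[a,e']$ in some continuation. Then a block $[a+1,h]$ with $h<e'$ satisfies $\mathit{First}$. Each $C_j$ holds on $[a,e']$, so the first block after $a$ that contains $\beta_j$ ends at $e'$. Therefore $[a+1,h]$ contains no fault.

Number its interior instants $0,\dots,\ell$, with tiles $t_0\dots t_\ell$. This word extends $w$ and contains a final tile. The absence of (a) gives the horizontal constraints, so $\iota$ occurs only at $0$. Thus $\mathit{Pair}$ holds on some $[0,n+1]$ with $1\le n<\ell$.

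Suppose that $\mathit{Pair}$ holds on $[i,y]$, where $y=i+n+1$ and $y+2\le\ell$. By the absence of (a) and (b), the tiles $t_y$ and $t_{y+2}$ have some parity $c$, while $t_i$ and $t_{y+1}$ have parity $1-c$. Since (d) fails on $[i,y+2]$, the formula $\mathit{Pair}$ holds on some $[x,y+1]$. Then $R$ holds on both $[x,y]$ and $[i+1,y]$. The instant $x$ is interior, because the prefix lets no $R$-interval enter the interior from the left. The absence of (c) now gives $x=i+1$.

By induction, $R$ holds on $[i,i+n]$ whenever $i+n<\ell$. The absence of (b) gives the vertical constraints, so we have a solution of width $n$. Since $2n<\ell$, the intervals $[i,i+n]$ for $0\le i\le n$ are all present, and the overlap is at least $n+1$.

**Conclusion.** By (4), the proper verdict on $[0,e]$ is $\top$ exactly when $w$ has no solution. This proves part 1. If $k$ exceeds $|w|$ and a fixed constant, the $k$-proper verdict is $\top$ exactly when $w$ has no solution of width less than $k$. The prefix has length $|w|+O(1)$, which proves part 2. ∎

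With punctuality read as in Section 5, no implementation can therefore be proper for all of *TPhL* on streams with dynamic inputs. In that generality, the statement in [17] that Phenesthe+ is proper needs a weaker notion of punctuality. Theorem 5 does not concern streams whose inputs are only events, such as those in the experiments of [17].

## 7 Related work & Discussion

Earlier extensions of Kamp's theorem to binary relations restrict the shape or the number of the intervals. Alur et al. [2] treat nested words. Bollig, Fortin and Gastin [4] treat FIFO channels, and Fortin [12] treats interval-preserving relations over arbitrary linear orders. Clement, Erlich and Ledent [7] treat interval pomsets, with a translation that depends on a fixed bound on the number of concurrent events. The results of Venema [20] and Rossman [18] show that some restriction is necessary when the number of variables is bounded. Theorem 1 restricts the range of the variables instead, and one translation then serves all streams. In this respect it resembles Gaifman's locality theorem [13], which says nothing when applied directly to a linear order. The halving argument of Lemma 3 is customary in locality proofs, and extremal witnesses are also used in [4].

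Updating types along a decomposition is the standard method behind Courcelle's theorem [8]. Storing only the types that occur, as a tree, is due in the algorithmic setting to work such as that of Bonnet et al. [5]. The closest result to Lemma 5 is by Dreier, Mählmann and Toruńczyk [9]. They prove that each monadically dependent class has polynomially many types over a set of parameters, and use this for offline model checking. They too enlarge the parameter set and separate the remaining elements from it. Their degree depends on the class. Here the class grows with $k$, and its union over all $k$ contains all finite ordered graphs. What Lemma 5 adds is a degree that is independent of $k$, and which Theorem 4 shows to be of the right order.

In temporal databases, Chomicki [6] obtains memory independent of the length of the history for past first-order temporal logic. Explicit quantification over time is strictly more expressive [1], and Toman [19] studies what can be discarded in its presence. Havelund, Omer and Peled [14] give a monitor for a first-order extension of Allen's logic with data. Verdicts that anticipate all continuations follow Bauer, Leucker and Schallhart [3]. We know of no earlier bound that is polynomial in the overlap for all first-order properties of interval streams.

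To summarise, unrestricted negation and quantification over overlapping intervals are compatible with polynomial processing, while exact punctuality is not, unless P = PSPACE. These are bounds for fixed formulae. The constants in our construction are non-elementary in the quantifier rank, and the duration thresholds of $\mathsf{filter}$ count towards that rank. We have not implemented the processors. Our results also do not cover the comparison of data arguments, such as vessel identifiers, between distant intervals. Identifiers can play the role of the instants $b_i$ in Proposition 1, so some restriction on their use is necessary. Finding the most permissive one is a natural next step.

## References

[1] S. Abiteboul, L. Herr & J. Van den Bussche (1999): *Temporal connectives versus explicit timestamps to query temporal databases.* J. Comput. Syst. Sci. 58(1).

[2] R. Alur, M. Arenas, P. Barceló, K. Etessami, N. Immerman & L. Libkin (2008): *First-order and temporal logics for nested words.* Log. Methods Comput. Sci. 4(4).

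[3] A. Bauer, M. Leucker & C. Schallhart (2011): *Runtime verification for LTL and TLTL.* ACM Trans. Softw. Eng. Methodol. 20(4).

[4] B. Bollig, M. Fortin & P. Gastin (2021): *Communicating finite-state machines, first-order logic, and star-free propositional dynamic logic.* J. Comput. Syst. Sci. 115.

[5] É. Bonnet, E. J. Kim, S. Thomassé & R. Watrigant (2020): *Twin-width I: tractable FO model checking.* arXiv:2004.14789.

[6] J. Chomicki (1995): *Efficient checking of temporal integrity constraints using bounded history encoding.* ACM Trans. Database Syst. 20(2).

[7] E. Clement, E. Erlich & J. Ledent (2024): *Kamp theorem for higher dimensional automata.* arXiv:2410.12493.

[8] B. Courcelle (1990): *The monadic second-order logic of graphs I: recognizable sets of finite graphs.* Inf. Comput. 85(1).

[9] J. Dreier, N. Mählmann & S. Toruńczyk (2026): *First-order model checking on monadically dependent graph classes.* arXiv:2611.08143.

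[10] P. van Emde Boas (1997): *The convenience of tilings.* In: Complexity, Logic, and Recursion Theory, Marcel Dekker.

[11] F. Florenzano, C. Riveros, M. Ugarte, S. Vansummeren & D. Vrgoč (2018): *Constant delay algorithms for regular document spanners.* In: PODS 2018.

[12] M. Fortin (2019): *FO = FO³ for linear orders with monotone binary relations.* In: ICALP 2019. arXiv:1904.00189.

[13] H. Gaifman (1982): *On local and non-local properties.* In: Proceedings of the Herbrand Symposium, North-Holland.

[14] K. Havelund, M. Omer & D. Peled (2021): *Monitoring first-order interval logic.* In: SEFM 2021.

[15] J. A. W. Kamp (1968): *Tense Logic and the Theory of Linear Order.* Ph.D. thesis, University of California, Los Angeles.

[16] L. Libkin (2004): *Elements of Finite Model Theory.* Springer.

[17] M. Pitsikalis, A. Lisitsa & P. Totzke (2023): *Handling of past and future with Phenesthe+.* In: GandALF 2023, EPTCS.

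[18] B. Rossman (2008): *On the constant-depth complexity of k-clique.* In: STOC 2008.

[19] D. Toman (2001): *Expiration of historical databases.* In: TIME 2001.

[20] Y. Venema (1990): *Expressiveness and completeness of an interval tense logic.* Notre Dame J. Formal Logic 31(4).
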